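# The Price of Robust Equilibrium in Multi-Agent Reinforcement Learning with State Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov game with state perturbation adversaries (He et al., 2023), each agent has a personal adversary that corrupts its observations to minimize its reward. We determine how much history-dependent policies can achieve in this model for repeated games, where the state is the last joint action, when perturbations are unrestricted and rewards need not be common. We characterize the set $W$ of limits of payoffs of $\delta$-robust equilibria as $\delta\to0$. Every point of $W$ is approached as the discount factor tends to one. For two agents with nonnegative rewards, some point of $W$ gives both agents at least half of any prescribed Nash equilibrium payoff of the unperturbed game. The factor two is optimal, even for total reward. No constant factor holds for three agents, or for two agents with Markov policies. Finally, we construct a $3\times3\times2$ game whose robust equilibrium payoffs cannot be described by any finite system of polynomial conditions, such as finitely many Bellman equations.

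## 1 Introduction

Agents that act on sensor readings or messages can be misled. He et al. (2023) model this by a Markov game with state perturbation adversaries (MG-SPA). Their solution concept, robust equilibrium (RE), asks that no agent and no adversary gain by deviating alone. Their existence analysis assumes a common reward, but they propose the model for mixed interactions too. They also report that history-dependent policies outperform Markov policies. This raises the question of how much history can achieve.

Consider an investor and a trustee who meet repeatedly. With accurate observations, the investor makes the trustee share the returns by threatening to stop investing. An adversary can turn this threat against the investor by reporting a theft that never happened. In an RE, therefore, an agent can be prepared to punish only if the others would compensate it for doing so. Their compensating behavior can also be triggered by false reports. It must be compensated in turn, and so on without end.

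We show that this chain is the only obstruction in repeated games with unrestricted perturbations, and we compute its worst-case cost. Unrestricted perturbations are also the setting of the tabular experiment of He et al.

**Contributions:** The following results concern this class of games, with rewards in $[0,1]$.

1. For any number of agents, we characterize the limit set $W$ of approximate RE payoffs by a greatest fixed point. Every exact RE payoff lies in $W$, at every discount factor. Points that satisfy the conditions strictly are limits of exact RE payoffs.
2. Call the ratio between the best total reward in a Nash equilibrium of the unperturbed game and the best total reward in $W$ the *price of robustness*. Its worst-case value is exactly $2$ for two agents and is infinite for three. With Markov policies it is infinite already for two agents.
3. In one three-agent game, neither $W$ nor the exact RE payoff correspondence is semialgebraic. So a finite Bellman characterization, of the kind He et al. propose for Markov policies and a common reward, cannot extend to general rewards and full histories.

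**Organization:** Sections 2 and 3 cover earlier work and notation. Section 4 states the results, Section 5 constructs the equilibrium policies, and Section 6 gives the lower-bound games. Sections 7 and 8 discuss limitations and conclude. The appendix contains the remaining proofs.

## 2 Related work

**Robust Reinforcement Learning:** Zhang et al. (2020) formalized adversarial state perturbations for one agent and showed that a Markov policy optimal at every initial state need not exist. Kaplowitz et al. (2026) extended this to history-dependent policies and gave an algorithm for a fixed initial distribution. Those games are zero-sum, so questions of sustaining cooperation do not arise.

**Robust Multi-Agent Reinforcement Learning:** The model and solution concept are from He et al. (2023). Han et al. (2022) showed that an equilibrium valid at all initial states can fail to exist in a closely related cooperative model. Existence is not an issue in our games, and we use no theorem of He et al. We study the quality of equilibria, for which we know of no earlier characterization or sharp bound in this model.

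**Game Theory and MARL:** The closest work is on belief-free equilibria of repeated games (Piccione, 2002; Ely and Välimäki, 2002; Ely, Hörner and Olszewski, 2005). There each player's opponent makes it indifferent among its continuation strategies. We use this idea, and our Markov bound resembles their bound for a single fixed set of allowed actions. In our setting, opponents can also react to an agent's announced plan, which leads to the recursion in Definition 4.3. The requirement that a punisher not suffer recalls weak renegotiation-proofness (Farrell and Maskin, 1989).

We also borrow five standard devices:

- announcements through actions at the start of a block (Hörner and Olszewski, 2006);
- a running balance that delivers an exact payoff (Fudenberg and Maskin, 1991);
- withholding information from a potential deviator (Sugaya and Wolitzky, 2017);
- largest self-generating sets (Abreu, Pearce and Stacchetti, 1990);
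- equilibria inside sets closed under best responses (Basu and Weibull, 1991).

## 3 Preliminary

**Stage game.** There are $N\ge2$ agents with finite action sets $A_i$, where $|A_i|\ge2$. Write $A=\prod_iA_i$. The rewards $u_i:A\to[0,1]$ extend linearly to $\Delta(A)$. The $i$th marginal of $m\in\Delta(A)$ is $m_i$. A vector is *feasible* if it equals $u(m)$ for some $m$, and its *welfare* is the sum of its coordinates. Vector inequalities are coordinatewise. For $q\in\Delta(A_{-i})$, put
$$P_i(q)=\max_{a_i}u_i(a_i\otimes q).$$
The minimax value $\ell_i$ is the minimum of $P_i$ over product distributions.

**Repeated game.** Payoffs are discounted by $\gamma\in[0,1)$ and multiplied by $1-\gamma$. With accurate observations, every Nash equilibrium payoff is feasible and at least $\ell$. We use the following folk theorem (Fudenberg and Maskin, 1986; 1991). If the feasible set has nonempty interior, every feasible vector strictly above $\ell$ is a subgame-perfect equilibrium payoff for all $\gamma$ close to one.

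**Semialgebraic sets** are finite Boolean combinations of sets defined by polynomial inequalities. They are closed under projection and topological closure. A semialgebraic function of one variable is differentiable outside a finite set (Bochnak, Coste and Roy, 1998).

## 4 Methodology

### 4.1 Repeated Games with State Perturbation Adversaries

**Assumption 4.1.** The state space is $S=A$, the transition is $s^{t+1}=a^t$, and agent $i$ receives $u_i(a^t)$. At step $t$, adversary $i$ may give agent $i$ any report $o_i^t\in S$.

To write this as an MG-SPA, identify $S$ with a cyclic group, take $f(s,b)=s+b$, and let the perturbation radius be the diameter of $S$. All parts of the standing assumption of He et al. then hold, except that rewards need not be common.

An agent policy $\pi_i$ maps $(o_i^1,\dots,o_i^t)$ to a distribution on $A_i$. An adversary policy $\rho_i$ maps $(s^1,\dots,s^t)$ to a distribution on reports. Randomization is independent across players and steps. The value of agent $i$ is
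$$V_i(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge1}\gamma^{t-1}u_i(a^t)\,\Big|\,s^1=s\Big].$$

**Definition 4.2 (Robust Equilibrium).** A profile $(\pi,\rho)$ is a *$\delta$-RE* if, for every $s$ and $i$, no change of $\pi_i$ raises $V_i(s)$ by more than $\delta$ and no change of $\rho_i$ lowers it by more than $\delta$. A $0$-RE is an *exact RE*. Its *payoffs* are the vectors $V(s)$.

Playing a stage-game Nash equilibrium regardless of the reports is always an exact RE.

### 4.2 Theoretical Analysis

The next definition describes the action frequencies for which an agent can be compensated.

**Definition 4.3 (Compensation).** Let $\theta\in\mathbb R^N$. A family of sets $X_i\subseteq\Delta(A_i)$ is *$\theta$-closed* if, for every $i$ and $x\in X_i$, some $m\in\Delta(A)$ satisfies
$$m_i=x,\qquad m_j\in X_j\ \ (j\ne i),\qquad u_i(m)\ge\theta_i. \tag{1}$$
Let $X(\theta)$ be the largest such family. Define
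$$w_i(\theta)=\min\{P_i(q):\ q\in\Delta(A_{-i}),\ q_j\in X_j(\theta)\text{ for all }j\ne i\},$$
with $\min\emptyset=+\infty$. For $\kappa\in\mathbb R$, put
$$W_\kappa=\{v\text{ feasible}:\ w_i(v+\kappa\mathbf 1)\le v_i-\kappa\text{ for all }i\},\qquad W=W_0 .$$

Thus $v\in W$ when each agent can be held down to $v_i$ by behavior for which the punishers can be compensated at level $v$.

**Proposition 4.4 (Basic Properties).**

1. $X(\theta)$ exists. Its sets are compact and convex, possibly empty, and shrink as $\theta$ increases.
2. If $u(m)\ge\theta$, then $m_i\in X_i(\theta)$ for every $i$.
3. If $u_i(m)\ge\theta_i$ and $m_j\in X_j(\theta)$ for all $j\ne i$, then $m_i\in X_i(\theta)$.
4. Each $w_i$ is nondecreasing and lower semicontinuous. In particular, $W$ is compact.

**Theorem 4.5 (Robust Equilibrium Payoffs).** Suppose Assumption 4.1 holds.

1. (Necessity) At every $\gamma$, every $\delta$-RE payoff lies in $W_{-\delta}$. Every limit of $\delta$-RE payoffs as $\delta\to0$, along any discount factors, lies in $W$.
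2. (Sufficiency) Let $v\in W$ and $\delta>0$. For all $\gamma$ close to one, there is a $\delta$-RE whose payoffs are within $\delta$ of $v$ in every coordinate.
3. (Exact equilibria) If $v\in W_\kappa$ for some $\kappa>0$, the equilibrium in (2) can be chosen exact.

*Proof.* Part (1) is proved in Appendix A.2. An adversary can force any behavior contained in its agent's policy, so these behaviors must form a closed family. Parts (2) and (3) follow from Theorem 5.2. ∎

**Theorem 4.6 (Two Agents Keep Half).** Let $N=2$. For every feasible $v^0\ge\ell$ there is $v\in W$ with $v\ge v^0/2$. In particular, this holds for every Nash equilibrium payoff $v^0$ of the unperturbed repeated game.

*Proof.* See Appendix A.3. Giving up half of one agent's payoff makes the other punishable. If the first agent then cannot be punished, the compensable sets are closed under best responses and contain a good stage-game equilibrium. ∎

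**Theorem 4.7 (Lower Bounds).** For every $\eta\in(0,1/2]$ there are games satisfying Assumption 4.1 with the following properties.

1. (Two agents) The unperturbed game has a subgame-perfect equilibrium of welfare at least $1$ for $\gamma$ close to one. Every point of $W$ has welfare at most $(1+3\eta)/2$.
2. (Three agents) The unperturbed game has such an equilibrium, and every point of $W$ has welfare at most $5\eta$.
3. (Two agents, Markov policies) Every Markov RE has welfare at most $2\eta$, at every $\gamma$. For $\gamma$ close to one, welfare at least $1/6$ is attained both by an exact history-dependent RE and by a subgame-perfect equilibrium of the unperturbed game.

**Theorem 4.8 (No Finite Bellman Description).** There is a $3\times3\times2$ game satisfying Assumption 4.1 for which neither $W$ nor
$$\{(\gamma,v):v\text{ is an exact RE payoff at }\gamma\}$$
is semialgebraic.

Section 6 gives the games for both theorems. Finitely many equations in finitely many real unknowns, built from polynomials, maxima and minima, define a semialgebraic set. Theorem 4.8 therefore excludes every such description.

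### 4.3 Finite Windows and Markov Policies

He et al. let policies and deviations depend on the last $h$ states or reports. We call the resulting notion a *window-$h$ RE*, with the whole history visible during the first $h$ steps. The case $h=1$ is a *Markov RE*.

Profiles that agree for $h$ steps have values within $\gamma^h$ of each other. Hence a window-$h$ RE is a $\gamma^h$-RE in our sense. Conversely, truncating a $\delta$-RE gives a window-$h$ equilibrium with error at most $\delta+2\gamma^h$. So $W$ is also the limit set for finite windows when $\gamma^h\to0$. Remark 6.1 gives lower bounds for every fixed $h$.

**Proposition 4.9 (Markov Policies).** Let $N=2$ and suppose Assumption 4.1 holds. Every Markov RE payoff $v$ satisfies $v\le u(\bar x\otimes\bar y)$ for some mixed actions $\bar x,\bar y$.

*Proof.* See Appendix A.4. ∎

## 5 Algorithm

We construct policies in which every departure from a default plan comes with an announcement. The other agents read the announcement and respond so that the departure neither helps nor hurts the agent who made it. This construction assumes a known game.

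Fix $\kappa\ge0$, $v\in W_\kappa$ and $\eta\in(0,1)$, with $\eta\le\kappa/3$ if $\kappa>0$. Write $X=X(v+\kappa\mathbf 1)$ and $M=|A|$. Choose a power of two $n\ge9M/\eta$ and an integer $K\ge12/\eta$. Put $L=(K+1)n$ and $\beta=\gamma^L$.

### 5.1 Words and Epochs

Divide time into *rounds* of $n$ steps. A *word* is a sequence of $n$ actions or joint actions, and its *frequency* is its empirical distribution. Let $\bar u_i$ denote average reward along a joint word. The *dictionary* $D_i$ consists of the words over $A_i$ whose frequency is within $M/n$ of $X_i$ in $\ell_1$ distance.

**Lemma 5.1 (Words).** The following words exist.

1. A default joint word $d$ with $|\bar u_i(d)-v_i|\le M/n$ for all $i$.
2. For each $i$ and $\omega\in D_i$, response words $R_i^+(\omega)$ and $R_i^-(\omega)$ over $A_{-i}$ with
$$|\bar u_i(\omega,R_i^\pm(\omega))-(v_i\pm\kappa)|\le2M/n.$$
3. For each $i$, a punishment word $Q_i$ over $A_{-i}$ whose frequency $q$ satisfies $P_i(q)\le v_i-\kappa+M/n$.

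In (2) and (3), each agent $j$'s component lies in $D_j$.

Let $d^t$ be the joint action at step $t$ when $d$ is repeated forever. Suppose agent $i$ first departs from $d_i$ in round $r$. Its *epoch* $k\ge0$ consists of the $K+1$ rounds starting at $r_k=r+k(K+1)$. The epoch is *regular* if the agent plays one and the same word of $D_i$ in its last $K$ rounds. The first round is unconstrained.

If $T_k$ is the first step of epoch $k$, define the surplus and the balance by
$$Y_k=\sum_{t=T_k}^{T_k+L-1}\gamma^{t-T_k}\big(u_i(a^t)-u_i(d^t)\big),\qquad Z_0=0,\qquad Z_{k+1}=\frac{Z_k+Y_k}{\beta}.$$

### 5.2 Equilibrium Policies

**Agent $j$** reads $o_j^{t+1}$ as the joint action of step $t$ and computes everything from these reports.

1. Play $d_j$ until a reported round differs from $d$. If exactly one component differs in that round, and it belongs to some $i\ne j$, go to Step 2. Otherwise play $d_j$ forever.
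2. For each reported epoch $k=0,1,\dots$ of agent $i$, do the following.
   - In round $r_k+1$, play a fixed word different from $d_j$ if $k=0$. If $k\ge1$, toss a fair coin between two fixed actions at every step.
   - Let $\omega$ be agent $i$'s word in round $r_k+1$. If $\omega\in D_i$ and all its earlier epochs were regular, select $R_i^+(\omega)$ when $Z_k\le0$ and $R_i^-(\omega)$ when $Z_k>0$.
   - Otherwise select a cyclic shift of $Q_i$. The shift is the word played in round $r_k+1$ by the lowest-indexed agent other than $i$, read as a binary number modulo $n$. Actions outside the two coin actions are read as zero.
   - Play the $j$th component of the selected word for the next $K$ rounds.

**Adversary $j$** reports the true state if a departure from the default has occurred and agent $j$ took no part in the earliest one. Otherwise it reports $d^{t-1}$ at step $t$. Its first report is fixed arbitrarily.

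The key property is that, *whatever it is told*, an agent either follows the default forever or has only regular epochs. A falsely triggered response thus announces itself, and the other agents can compensate it.

**Theorem 5.2 (Guarantee).** Suppose Assumption 4.1 holds and $1-\beta\le\eta/3$. These policies have payoffs within $\eta$ of $v$. They form a $2\eta$-RE if $\kappa=0$ and an exact RE if $\kappa>0$.

*Proof.* See Appendix B. ∎

**Remark 5.3 (Restricted Adversaries).** Suppose $v$ satisfies the definition of $W_\kappa$ with $P_i(q)$ replaced by the larger quantity $\mathbb E_{a_{-i}\sim q}\max_{a_i}u_i(a_i,a_{-i})$. Then Theorem 5.2 holds with truthful adversaries and any perturbation radius. Appendix B verifies this.

## 6 Examples

The four games below show that the factor two is necessary, that a third agent destroys the guarantee, that history is essential, and that $W$ can have infinitely many corners. Throughout, $0<\eta\le1/2$.

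### 6.1 Two Agents Can Lose Half

| | share | grab |
|---|---|---|
| **invest** | $1,\ \eta^2$ | $0,\ \eta$ |
| **stop** | $0,\ 0$ | $0,\ 0$ |

The profile (stop, grab) is a stage-game equilibrium. For $\gamma\ge1-\eta$, reverting to it supports (invest, share) as a subgame-perfect equilibrium of the unperturbed game.

Let $v\in W$. Some $x\in X_1(v)$ satisfies $P_2(x)=\eta\,x(\text{invest})\le v_2$. Condition (1) gives $v_1\le x(\text{invest})$, so $v_1\le v_2/\eta$. Feasibility gives $v_1+v_2/\eta\le1+\eta$. Hence $v_1\le(1+\eta)/2$, and $v_2\le\eta$. This proves Theorem 4.7(1).

### 6.2 Three Agents Can Lose Almost Everything

Agent 1 chooses whether to tip, agent 2 chooses share or grab, and agent 3 chooses allow or block. The rewards are
$$u_1=\mathbf 1[\text{share}],\qquad u_2=\eta\,\mathbf 1[\text{allow}]\big(1-\tfrac12\mathbf 1[\text{share}]\big),\qquad u_3=\eta\,\mathbf 1[\text{allow}]+\eta^2\mathbf 1[\text{tip}].$$
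Here $\ell=(0,0,\eta)$, and (tip, share, allow) yields $(1,\eta/2,\eta+\eta^2)$, which is strictly above $\ell$. Changing one action at a time moves this vector in three linearly independent directions. By the folk theorem it is a subgame-perfect payoff for $\gamma$ close to one.

Let $v\in W$. Then $v_3\ge w_3(v)\ge\eta$. By (1), every $x\in X_3(v)$ satisfies $\eta\,x(\text{allow})+\eta^2\ge\eta$, so $x(\text{allow})\ge1-\eta$. Consequently $v_2\ge w_2(v)\ge\eta(1-\eta)$.

Since $u_2\le\eta(1-u_1/2)$ at every joint action, $v_1\le2\eta$. The welfare is at most $2\eta+\eta+\eta+\eta^2\le5\eta$. This proves Theorem 4.7(2).

**Remark 6.1 (Every Window).** Fix any $h$ and $\gamma$. In the game of Section 6.1, every window-$h$ RE has welfare at most $(1+3\eta)/2$ from the initial state (invest, grab). In the game of Section 6.2 with the tip term deleted, every window-$h$ RE gives agent 1 zero. For $\gamma\ge1/2$, the unperturbed version of that game has a Nash equilibrium giving agent 1 the payoff $1$. See Appendix C.1.

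### 6.3 Markov Policies Can Lose Almost Everything

| | A | B | O |
|---|---|---|---|
| **A** | $1,\ \frac\eta2(1-\eta)$ | $0,\ 0$ | $0,\ \frac\eta2$ |
| **B** | $0,\ 0$ | $0,\ \frac\eta2(1+\eta)$ | $0,\ \frac\eta2$ |

In a Markov RE, $v_2\ge\eta/2$ because agent 2 can always play O. Take $\bar x,\bar y$ from Proposition 4.9. Put $p=\bar x(A)\bar y(A)$ and $q=\bar x(B)\bar y(B)$. The inequality $u_2(\bar x\otimes\bar y)\ge\eta/2$ gives
$$\eta(q-p)\ge\bar x(A)\bar y(B)+\bar x(B)\bar y(A)\ge2\sqrt{pq}.$$
Thus $v_1\le p\le\eta^2/4$, and the welfare is at most $2\eta$.

For history-dependent policies, let $m=\frac13(A,A)+\frac23(B,B)$ and
$$\theta=u(m)=\big(\tfrac13,\ \tfrac\eta2+\tfrac{\eta^2}6\big).$$
Then $m_1\in X_1(\theta)$ and $P_2(m_1)=\eta/2$. The distribution $m'=\frac13(A,O)+\frac23(B,B)$ has $m_1'=m_1$ and $u_2(m')\ge\theta_2$. Hence $m_2'\in X_2(\theta)$, and $P_1(m_2')=0$.

It follows that
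$$v=\tfrac12\theta+\tfrac12u(A,O)=\big(\tfrac16,\ \tfrac\eta2+\tfrac{\eta^2}{12}\big)$$
lies in $W_\kappa$ for $\kappa=\eta^2/12$. It is also strictly above $\ell=(0,\eta/2)$, and the feasible set has nonempty interior. Theorem 4.5(3) and the folk theorem complete the proof of Theorem 4.7(3).

### 6.4 Infinitely Many Corners

Agents 1 and 2 have actions $\{R,D,E\}$, and agent 3 has actions $\{0,1\}$. Set
$$u_1=U(a_1,a_2),\qquad u_2=U(a_2,a_1),\qquad u_3=a_3\,\mathbf 1[a_1\ne D],$$
where $U$, indexed by row and then column, is

| $U$ | R | D | E |
|---|---|---|---|
| **R** | $0$ | $1$ | $-2$ |
| **D** | $-2$ | $-2$ | $-\frac12$ |
| **E** | $-2$ | $-2$ | $0$ |

A positive affine rescaling puts the rewards in $[0,1]$ without affecting Theorem 4.8.

Think of $D$ as a debt. Compensating it creates a smaller debt for the other agent and uses up part of a finite reserve $R$. Appendix C.2 shows that, for $\sigma\in(0,1)$ and $y\in[0,1]$,
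$$(-\sigma,-\sigma,y)\in W\iff y\ge1-g(\sigma), \tag{2}$$
where
$$g(\sigma)=\min_{n\ge0}g_n(\sigma),\qquad g_n(\sigma)=\frac{1+2(n+1)\sigma}{2-2^{-n}}-2\sigma .$$
The function $g$ has infinitely many corners.

## 7 Discussion

The characterization and the factor-two guarantee are proved for repeated games with unrestricted adversaries. Remark 5.3 extends part of the construction to any radius, but we do not determine the price for intermediate radii or general dynamics.

The guarantee of Theorem 4.6 concerns $\delta$-RE for arbitrarily small $\delta$. We obtain exact equilibria only with a positive margin. As in He et al., deviations are unilateral, and no sequential rationality is imposed off the equilibrium path.

## 8 Conclusion

In repeated games with unrestricted state perturbations, history-dependent robust equilibria achieve, in the limit, exactly those payoffs that can be enforced by compensable punishments. With nonnegative rewards, this costs two agents at most a factor of two, and that bound cannot be improved. A third agent, or a restriction to Markov policies, removes every constant guarantee.

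# Appendix

## A Theory

### A.1 Proof of Proposition 4.4

Componentwise unions and convex hulls of $\theta$-closed families are $\theta$-closed. So are their closures, because $\Delta(A)$ is compact. Lowering $\theta$ weakens (1). This proves part (1) and the monotonicity of $w_i$.

In part (2), the singletons $\{m_i\}$ form a $\theta$-closed family. In part (3), adding $m_i$ to $X_i(\theta)$ preserves $\theta$-closedness.

For lower semicontinuity, let $\theta^k\to\theta$. Let $X_j'$ consist of all limits, along subsequences, of points of $X_j(\theta^k)$. Passing to further subsequences in (1) shows that $X'$ is $\theta$-closed. Any subsequential limit of minimizers for $w_i(\theta^k)$ therefore has its marginals in $X(\theta)$. Hence $w_i(\theta)\le\liminf_k w_i(\theta^k)$. ∎

### A.2 Proof of Theorem 4.5(1)

Fix a $\delta$-RE and an initial state, with payoff $v$. This vector is feasible. For an infinite report sequence $o$, put
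$$\phi_j(o)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\pi_j(\cdot\mid o^1,\dots,o^t).$$
Let $X_j$ be the closed convex hull of these points. Whenever agent $j$ follows $\pi_j$, its expected discounted action frequency is an average of such points. It therefore lies in $X_j$, whatever the other players do.

*Compensation.* Let adversary $i$ send the fixed sequence $o$, and let $m$ be the resulting expected discounted frequency of joint actions. Then $m_i=\phi_i(o)$, each $m_j$ lies in $X_j$, and $u_i(m)\ge v_i-\delta$. The set of first-listed marginals $m_i$ for which these last two conditions can be met is compact and convex, so it contains $X_i$. Thus $X$ is $(v-\delta\mathbf 1)$-closed.

*Punishment.* Let $\mathcal Q$ be the compact convex set of $q\in\Delta(A_{-i})$ with marginals in the sets $X_j$. Let agent $i$ play a fixed mixed action $\alpha$ independently at every step. Its action is then independent of the others' simultaneous actions. Their expected discounted frequency $q\in\mathcal Q$ therefore satisfies $u_i(\alpha\otimes q)\le v_i+\delta$.

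Such a $q$ exists for every $\alpha$. By the minimax theorem, one $q\in\mathcal Q$ satisfies $P_i(q)\le v_i+\delta$. Hence $w_i(v-\delta\mathbf 1)\le v_i+\delta$, which says that $v\in W_{-\delta}$. The statement about limits follows from lower semicontinuity. ∎

### A.3 Proof of Theorem 4.6

We first show that it suffices to find enforceable lower targets.

**Lemma A.1.** Let $N=2$. Suppose that $\theta\le u(\bar m)$ for some $\bar m$, and that $w_i(\theta)\le\theta_i$ for both agents. Then some $v\in W$ satisfies $v\ge\theta$.

*Proof.* Write $X=X(\theta)$. Choose $x^p\in X_1$ and $y^p\in X_2$ with $P_2(x^p)\le\theta_2$ and $P_1(y^p)\le\theta_1$. The compact convex set
$$F=\{u(m):m_1\in X_1,\ m_2\in X_2\}$$
contains $u(\bar m)\ge\theta$ and $u(x^p\otimes y^p)\le\theta$. If $\theta\in F$, take $v=\theta$.

Otherwise some $\lambda$ satisfies $\lambda\cdot(z-\theta)>0$ for all $z\in F$. The two points just named force its coordinates to have opposite signs. By symmetry, assume $\lambda_1<0<\lambda_2$. Put
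$$C=\{m:m_1\in X_1,\ m_2\in X_2,\ u_1(m)\ge\theta_1\},\qquad \tau=\min_{m\in C}u_2(m).$$
The set $C$ is nonempty and compact, and separation gives $\tau>\theta_2$.

A minimizer has $u_1=\theta_1$. If it did not, a small move toward $x^p\otimes y^p$ would stay in $C$ and lower $u_2$. So $v=(\theta_1,\tau)$ is feasible.

Let $Y=\{m_2:m\in C\}$. The pair $(X_1,Y)$ is $v$-closed. Indeed, a witness to (1) for $x\in X_1$ belongs to $C$, and each $y\in Y$ is a marginal of some $m\in C$, which has $u_2(m)\ge\tau$. In particular, $w_2(v)\le P_2(x^p)\le v_2$.

It remains to punish agent 1 within $Y$. Take any $y\in Y$. If $P_1(y)\le\theta_1$, we are done. Otherwise the segment from $y^p$ to $y$ contains a point $y'\in X_2$ with $P_1(y')=\theta_1$. A best response $a$ to $y'$ lies in $X_1$ by Proposition 4.4(3). Thus $a\otimes y'\in C$, so $y'\in Y$. Hence $w_1(v)\le v_1$. ∎

*Proof of the theorem.* Write $v^0=u(m^0)$. If $w_i(v^0/2)\le v_i^0/2$ for both agents, apply Lemma A.1. Otherwise assume, by symmetry, that
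$$w_2(v^0/2)>v_2^0/2. \tag{3}$$

**Step 1: making agent 2 punishable.** Let $b$ be a best response of agent 2 to $m_1^0$. Let $z\in\Delta(A_1)$ satisfy $P_2(z)=\ell_2$. Define
$$m'=\tfrac12m^0+\tfrac12(m_1^0\otimes b),\qquad m''=\tfrac12m^0+\tfrac12(z\otimes b),$$
and put
$$t=u_2(m')=\tfrac12v_2^0+\tfrac12P_2(m_1^0)\ge v_2^0/2.$$
Rewards are nonnegative, so both $m'$ and $m''$ give agent 1 at least $v_1^0/2$.

By Proposition 4.4(2), $m_2'\in X_2(v_1^0/2,t)$. Since $m_2''=m_2'$, part (3) of that proposition gives $m_1''\in X_1(v_1^0/2,t)$. Convexity of $P_2$ now yields
$$w_2(v_1^0/2,t)\le P_2(m_1'')\le\tfrac12P_2(m_1^0)+\tfrac12\ell_2\le t.$$

**Step 2: the least enforceable target.** By lower semicontinuity, there is a least $t^*\in[v_2^0/2,t]$ with $w_2(v_1^0/2,t^*)\le t^*$. By (3), $t^*>v_2^0/2$. Set $\theta=(v_1^0/2,t^*)$, so that $v^0/2\le\theta\le u(m')$.

For every $t'\in[v_2^0/2,t^*)$, monotonicity gives $w_2(\theta)\ge w_2(v_1^0/2,t')>t'$. Hence $w_2(\theta)=\theta_2$.

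**Step 3: agent 1.** If $w_1(\theta)\le\theta_1$, apply Lemma A.1.

Otherwise $P_1\ge\theta_1$ throughout $X_2(\theta)$, and $P_2\ge\theta_2$ throughout $X_1(\theta)$. By Proposition 4.4(3), every mixed best response to a point of either set lies in the other. Both sets are nonempty, compact and convex. Kakutani's theorem gives a stage-game Nash equilibrium $(x,y)$ in their product.

Its payoff $v=(P_1(y),P_2(x))$ is at least $\theta$. By Proposition 4.4(2), $x\in X_1(v)$ and $y\in X_2(v)$. Therefore $v\in W$. ∎

### A.4 Proof of Proposition 4.9

Let $X_i$ be the convex hull of $\{\pi_i(\cdot\mid o):o\in S\}$. By drawing reports independently from a fixed distribution, adversary 1 can make its agent play any $x\in X_1$ independently at every step. This is a Markov deviation.

Agent 2's resulting expected discounted frequency $y$ lies in $X_2$. Independence and the equilibrium condition give $u_1(x\otimes y)\ge v_1$. By the minimax theorem, some $\bar y\in X_2$ satisfies $u_1(x\otimes\bar y)\ge v_1$ for all $x\in X_1$.

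Symmetrically, some $\bar x\in X_1$ satisfies $u_2(\bar x\otimes y)\ge v_2$ for all $y\in X_2$. The pair $(\bar x,\bar y)$ has the required property. ∎

## B Algorithm

### B.1 Proof of Lemma 5.1

Every distribution on at most $M$ points is within $M/n$ in $\ell_1$ distance of the frequency of a word. Rounding a distribution with payoff $v$ gives $d$. Rounding a minimizer $q$ for $w_i(v+\kappa\mathbf 1)$ gives $Q_i$. Taking marginals does not increase $\ell_1$ distance, so the components of $Q_i$ lie in the dictionaries.

Given $\omega\in D_i$, choose $x\in X_i$ within $M/n$ of its frequency. Condition (1) gives a distribution with $i$th marginal $x$ and reward at least $v_i+\kappa$. The distribution $x\otimes q$ has reward at most $v_i-\kappa$. Both have all marginals in $X$. Suitable mixtures $m^\pm$ therefore have $i$th marginal $x$, all marginals in $X$, and reward exactly $v_i\pm\kappa$.

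Round $m^\pm$ to a joint word. The frequency of its $i$th component is within $2M/n$ of that of $\omega$. After permuting positions, this component differs from $\omega$ in at most $M$ places. Let $R_i^\pm(\omega)$ consist of the other components. Rounding and replacing the $i$th component each change the average reward by at most $M/n$. ∎

### B.2 Proof of Theorem 5.2

Note that $\beta\ge2/3$ and $\kappa\le1$. Without deviations, the agents repeat $d$. The discounted payoff differs from $\bar u_i(d)$ by at most $\gamma^{-n}-1\le\eta/2$. It is thus within $\eta$ of $v_i$, from every initial state.

**Effect of a deviation.** Suppose only agent $i$, or only adversary $i$, deviates. The other agents follow the default through the round in which agent $i$ first departs. Their reports of past actions are accurate throughout, so they all select the same words.

If agent $i$ never departs, its payoff is unchanged. Otherwise its gain over the default is
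$$(1-\gamma)\gamma^{T_0-1}G,\qquad G=\sum_{k\ge0}\beta^kY_k .$$

If adversary $i$ deviates, agent $i$ still follows its policy. Its first departure is then the fixed nondefault word in Step 2. This is followed by $K$ copies of a dictionary word, a coin round, $K$ more copies, and so on. Hence all its epochs are regular.

If agent $i$ deviates, its adversary reports the default forever. Its actions are therefore independent of the others' coins. We may condition on its entire action sequence.

**Estimates for one epoch.** Always $|Y_k|\le L$. In the last $K-1$ rounds of epoch $k$, the other agents play the word selected after round $r_k+1$.

Suppose epochs $0,\dots,k$ are regular and $R_i^\pm$ is selected. Each of those $K-1$ rounds has average surplus within $3M/n$ of $\pm\kappa$. The other two rounds together contribute an error of at most $4n$. Discounting contributes at most $L(1-\beta)$. Thus, for every outcome of the coins,
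$$|Y_k\mp\kappa L|\le L\Big(\frac{3M}n+\frac4{K+1}+1-\beta\Big)\le\eta L. \tag{4}$$

Suppose instead that some epoch before $k$ is irregular. Then $k\ge1$, and a shift of $Q_i$ is selected. The shift is uniform because $n$ is a power of two. At each step of the last $K-1$ rounds, the others' joint action is therefore distributed as the frequency of $Q_i$. The same accounting gives
$$\mathbb E\,Y_k\le(-\kappa+\eta)L. \tag{5}$$

**Case $\kappa=0$.** If every epoch is regular, (4) gives $|G|\le\eta L/(1-\beta)$. Otherwise, bound the first irregular epoch by $L$ and use (5) afterward. This gives $\mathbb E\,G\le L+\eta L/(1-\beta)$.

Since $(1-\gamma)L\le(1-\beta)/\beta$, neither deviator benefits by more than $(1-\beta+\eta)/\beta\le2\eta$.

**Case $\kappa>0$.** Now $\eta\le\kappa/3$ and $1-\beta\le\kappa/9$. We claim that $|Z_k|\le2L$ as long as all earlier epochs are regular.

Suppose $-2L\le Z_k\le0$ and epoch $k$ is regular. By (4), $\kappa L/2\le Y_k\le L$. Hence
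$$-2\beta L\le-2L(1-\kappa/4)\le Z_k+Y_k\le L\le2\beta L.$$
So $|Z_{k+1}|\le2L$. The case $0<Z_k\le2L$ is symmetric, and the claim follows by induction.

We have $\sum_{l<k}\beta^lY_l=\beta^kZ_k$. If all epochs are regular, it follows that $G=0$. In particular, adversary $i$ cannot change its agent's payoff.

If the first irregular epoch is $k$, then (5) and $\beta/(1-\beta)\ge8/\kappa$ give
$$\mathbb E\,G\le\beta^k\Big(2L+L-\frac{\kappa L}2\cdot\frac\beta{1-\beta}\Big)<0.$$
So agent $i$ cannot gain either. ∎

**Verification of Remark 5.3.** Choose $Q_i$ by rounding a distribution that meets the stronger requirement. Then (5) holds without the expectation, for every shift and every sequence of actions by agent $i$. All the estimates hold pathwise, so the deviator may observe the true history. Truthful reports are allowed at every radius, and restricting perturbations only removes adversary deviations.

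## C Examples

### C.1 Proof of Remark 6.1

In the two-agent game, start from (invest, grab) and let agent 2 always grab. If $x$ is agent 1's resulting expected discounted frequency of investing, then $\eta x\le v_2$.

Adversary 1 can reproduce the same law of agent 1's actions. It applies $\rho_1$ to the true window with all of agent 2's actions replaced by grab. This is a window-$h$ deviation, so $v_1\le x\le v_2/\eta$. The feasibility argument of Section 6.1 finishes the proof.

In the three-agent game without the tip term, agent 3 secures its maximum reward $\eta$ by always allowing. So $v_3=\eta$. Its adversary can send independent uniform reports, which give every finite report history positive probability. Since this cannot lower $v_3$, agent 3 must allow after every report history.

Agent 2 can then secure $\eta$ by always grabbing, so $v_2=\eta$ and $v_1=0$. In the unperturbed game, the threat to block forever after a grab supports sharing when $\gamma\ge1/2$. ∎

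### C.2 Proof of Theorem 4.8

Let $\theta=(-\sigma,-\sigma,y)$, with $\sigma\in(0,1)$ and $y\in[0,1]$. This vector is feasible. Agents 1 and 2 play $(R,E)$ with probability $\sigma/2$ and $(R,R)$ otherwise, and agent 3 plays $1$ with probability $y$.

The profiles $(R,R,1)$ and $(E,E,1)$ have payoffs at least $\theta$. Thus $X_1(\theta)$ and $X_2(\theta)$ contain $\frac12R+\frac12E$, and $X_3(\theta)$ contains $1$. It follows that
$$w_1(\theta)\le-1,\qquad w_2(\theta)\le-1,\qquad w_3(\theta)=1-\max_{x\in X_1(\theta)}x(D).$$
We show that this maximum is $g(\sigma)$.

Given $z_0\ge0$, define $z_{t+1}=z_t/2-\sigma$. Then
$$\sum_{t=0}^nz_t=(2-2^{-n})(z_0+2\sigma)-2\sigma(n+1).$$
Hence all these partial sums are at most one exactly when $z_0\le g(\sigma)$.

**Upper bound.** Start from $x^0\in X_1(\theta)$ and apply (1) alternately to agents 1 and 2. This gives distributions $x^t$ and couplings $\mu^t$ of $x^t$ with $x^{t+1}$ such that $U(\mu^t)\ge-\sigma$.

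Write $c_t=x^t(D)$ and $e_t=x^t(E)$. Let $f_t$ be the mass that $\mu^t$ puts on entries equal to $-2$. The table gives
$$-\sigma\le c_{t+1}-\tfrac12(c_t-f_t)-2f_t,\qquad e_{t+1}\ge e_t+c_t-f_t .$$
The first inequality implies $c_{t+1}-f_t\ge c_t/2-\sigma$. With $z_0=c_0$, induction gives $c_t\ge z_t$ and $c_{t+1}-f_t\ge z_{t+1}$. Summing the second inequality yields
$$1\ge c_n+e_n\ge c_0+\sum_{t<n}(c_{t+1}-f_t)\ge\sum_{t=0}^nz_t .$$
Thus $x^0(D)\le g(\sigma)$.

**Lower bound.** Take $z_0=g(\sigma)$ and $c_t=\max(z_t,0)$. Let $x^t$ put mass $c_t$ on $D$, mass $\sum_{l<t}c_l$ on $E$, and the rest on $R$. Once $z_t\le0$, all later terms are negative. So the partial-sum condition makes each $x^t$ a probability distribution.

Couple $x^t$ with $x^{t+1}$ by moving all mass from $D$ to $E$, moving mass $c_{t+1}$ from $R$ to $D$, and leaving the remainder in place. The reward is $c_{t+1}-c_t/2\ge-\sigma$. The family
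$$X_1=X_2=\{R\}\cup\{x^t:t\ge0\},\qquad X_3=\{1\}$$
is therefore $\theta$-closed. This proves (2).

**Infinitely many corners.** We have $g_0=1$ and $g_n(\sigma)\ge\frac12+(n-1)\sigma$ for $n\ge1$. On every compact subinterval of $(0,1)$, only finitely many $g_n$ matter. So $g$ is continuous and locally piecewise affine, and $g\ge1/2$.

Since $g_n(0)\downarrow1/2$, we have $g(\sigma)\to1/2$ as $\sigma\to0$. If $g$ had finitely many corners, it would equal a single $g_n$ near zero. This is impossible because every $g_n(0)$ exceeds $1/2$. Hence $g$ is not semialgebraic, and by (2) neither is $W$.

**Exact equilibria.** Let $\mathcal E$ be the closure of the set of exact RE payoffs over all discount factors. Theorem 4.5(1) gives $\mathcal E\subseteq W$.

If $1-g(\sigma)<y<1$, the formulas for $w_i$ and the continuity of $g$ show that $(-\sigma,-\sigma,y)\in W_\kappa$ for some $\kappa>0$. By Theorem 4.5(3), this point lies in $\mathcal E$. Thus (2) also holds with $\mathcal E$ in place of $W$, and $\mathcal E$ is not semialgebraic.

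Finally, $\mathcal E$ is the closure of a projection of the exact RE payoff correspondence. That correspondence is therefore not semialgebraic either. ∎
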